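# The smallest connectivity change that stores a memory in a random RNN

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong random connectivity can amplify the effect of training in recurrent neural networks (RNNs), because the learned changes are correlated with it. We determine how far this amplification can go for the simplest memory, a pair of nonzero stable fixed points. We consider large tanh networks with Gaussian connectivity of strength $g$, and call a fixed point stable if the mean-square growth of perturbations has a bound independent of network size. Up to universal constants, the least Frobenius norm of a change that creates such a memory is $(1-g)^{3/2}$ for $g<1$, $(g-1)^3$ for $1<g\le2$, and $(\log g)^{3/2}/\sqrt g$ for $g>2$. The lower bound allows any rank and any dependence on the random weights, and rank one attains it. For large $g$, however, the cheapest memories are out of reach of learning rules that are insensitive to small perturbations of the initial weights. In particular, if gradient descent or Adam, run on a schedule independent of network size, brings the network close to a stable fixed point, it must change the connectivity by order $g$.

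## 1 Introduction

The connectivity of a trained RNN is the sum of a random initial part and a learned part,

$$W=W_0+\Delta W .$$

Schuessler et al. [1] trained nonlinear RNNs on neuroscience tasks and found that $\Delta W$ has low rank and shrinks as the strength $g$ of $W_0$ grows. Shuffling $W_0$ destroyed the solutions, so a small $\Delta W$ works through its correlation with $W_0$. Learning also became faster with $g$, until it slowed again in strongly chaotic networks. Their theory treats a linear network with $g<1$ on an input-output task, and predicts $\|\Delta W\|\propto1-g^2$ at first order in learning time.

Here we ask how small $\Delta W$ could be if it were correlated with $W_0$ in the best possible way. We keep the nonlinearity and allow every $g$, including the chaotic regime $g>1$ [3]. We require only that the network hold one bit in stable fixed points, the mechanism by which trained RNNs solve the flip-flop task [2].

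We determine the answer up to universal constants, in the limit of large networks and for the notion of stability defined in Section 2. The cost of a memory vanishes at $g=1$, with exponent $3/2$ from below and exponent $3$ from above. It is positive throughout the chaotic regime, but tends to zero again as $g\to\infty$.

In the second part, we show that for large $g$ a broad class of learning rules needs a change of order $g$ to reach a stable fixed point. This exceeds the optimum by a factor of order $(g/\log g)^{3/2}$. All proofs are in the supplementary information.

## 2 Storing a bit in a random RNN

**RNN model.** Without input, the network of [1] evolves as

$$\dot x=-x+W\phi(x),\qquad \phi=\tanh,\qquad W_0=gG,$$

where $G\in\mathbb R^{N\times N}$ has independent $\mathcal N(0,1/N)$ entries. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$ at fixed $g$.

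**Notation.** Matrices carry the Frobenius norm $\|\cdot\|$ and the operator norm $\|\cdot\|_{\rm op}$. For vectors we write

$$\langle a\rangle=\frac1N\sum_i a_i,\qquad \langle a,b\rangle=\frac{a^Tb}{N},\qquad |a|^2=\langle a,a\rangle,\qquad a\otimes b=\frac{ab^T}{N}.$$

Thus $\|a\otimes b\|=|a||b|$. Scalar functions act entrywise.

**Memory.** The Jacobian at a fixed point $x$ is $J=-I+WD$, where $D=\operatorname{diag}\phi'(x)$. We call $x$ *$K$-stable* if

$$\frac1N\|e^{tJ}\|^2\le K\qquad\text{for all }t\ge0 .$$

The left side is the mean-square amplification of a small isotropic perturbation. The constant $K$ may be arbitrarily large, but does not grow with $N$. Nonzero $K$-stable fixed points come in pairs $\pm x$, and such a pair holds one bit.

**Cost of a fixed point.** If $x\neq0$ is a fixed point of $W_0+\Delta W$, then

$$\|\Delta W\|\ge\frac{|x-W_0\phi(x)|}{|\phi(x)|}.\tag{1}$$

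Conversely, any $x\ne0$ becomes a fixed point, with equality in (1), under the rank-one change

$$\Delta W=\frac{\big(x-W_0\phi(x)\big)\otimes\phi(x)}{|\phi(x)|^2}.\tag{2}$$

The difficulty is to control (1) over all states at once, subject to stability.

## 3 The smallest connectivity change

Define

$$\delta(g)=\begin{cases}(1-g)^{3/2},&0\le g<1,\\ (g-1)^3,&1<g\le2,\\ (\log g)^{3/2}/\sqrt g,&g>2.\end{cases}$$

**Theorem 1.** *There are universal constants $c,C>0$ such that the following hold for every $g\ge0$ with $g\ne1$.*

*(a) Fix any $K$. W.h.p., every $\Delta W$ for which $W_0+\Delta W$ has a nonzero $K$-stable fixed point satisfies $\|\Delta W\|\ge c\,\delta(g)$.*

*(b) There are $K,\gamma>0$, depending on $g$, such that w.h.p. some rank-one $\Delta W$ with $\|\Delta W\|\le C\delta(g)$ creates a fixed point $x$ with $|\phi(x)|\ge\gamma$ and $\|e^{tJ}\|_{\rm op}^2\le Ke^{-\gamma t}$ for all $t\ge0$.*

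*At $g=1$, part (b) holds with any positive number in place of $C\delta(g)$, with $K$ and $\gamma$ depending on that number.*

The following paragraphs outline where the three scales come from.

**Below the transition.** For $g<1$, the lower bound holds for every nonzero fixed point, stable or not. Its scale is that of the least singular value of $I-W_0$ [7]. The nonlinearity therefore offers no shortcut.

**Above the transition.** For $g>1$, stability is the obstacle. It forces $g|\phi'(x)|\le1+o(1)$. On the other hand, a state with a small residual in (1) tends to look Gaussian, with variance $s^2=g^2|\phi(x)|^2$. The Gaussian Poincaré inequality makes these two requirements incompatible, by a margin of order $s^4$. We show that closing this margin costs order $s^6$, however $x$ is chosen. Stability also forces $s^2\gtrsim g-1$, which gives the exponent $3$.

**Strong connectivity.** For large $g$, stability requires almost all neurons to lie at distance of order $\log g$ from zero. The random input places a fraction of order $(\log g)/g$ closer than this. Moving these neurons costs $\|\Delta W\|^2\asymp(\log g)^3/g$, and none of the $2^N$ sign patterns avoids this cost.

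**Constructing the memory.** The upper bounds rest on one lemma. For any map $f$ into the unit sphere, $G$ lies within Frobenius distance $o(1)$ of a matrix that sends $f(\xi)$ to a Gaussian vector $\xi$ and is independent Gaussian in all other directions. This provides approximate fixed points whose Jacobians we can analyze.

**Learning time.** Gradient flow on a nonnegative loss with initial value $L_0$ satisfies $\|\Delta W(\tau)\|^2\le\tau\int_0^\tau\|\dot W\|^2\le\tau L_0$. By Theorem 1, it w.h.p. cannot create a nonzero $K$-stable fixed point before time $c^2\delta(g)^2/L_0$, whatever the task.

## 4 Beyond existence: what learning can reach

Theorem 1 says that a strongly chaotic network is very close to one that holds a memory. We now ask whether learning can exploit this.

**Insensitive rules.** We describe a learning rule by the firing rates $R(G,\omega)\in\mathbb R^N$ that it finally produces. Here $\omega$ collects all other randomness and is independent of $G$. We call the rule *insensitive* if there are $t_N\in(0,1]$ with $Nt_N\to\infty$ such that

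$$|R(G,\omega)-R(G',\omega)|\to0\quad\text{in probability}.$$

Here $G'=e^{-t_N}G+\sqrt{1-e^{-2t_N}}\,\tilde G$, and $\tilde G$ is an independent copy of $G$. The rule thus only has to tolerate relative weight perturbations slightly larger than $N^{-1/2}$.

**Theorem 2.** *There are universal $c_0,g_0>0$ with the following property. Fix $g\ge g_0$, any $K$, and an insensitive rule $R$. W.h.p., no network $W_0+\Delta W$ with $\|\Delta W\|\le c_0g$ has a $K$-stable fixed point $x$ with $|\phi(x)-R|\le1/10$.*

The order $g$ is optimal. Set every entry of $x$ to $\log(10g)$, let $R=\phi(x)$, and use (2). Then w.h.p. $\|\Delta W\|\le6g$ and $\|WD\|_{\rm op}<1/2$.

**Gradient descent and Adam.** Consider the training procedure of [1]. The network is Euler-discretized, starts at $x=0$, has Gaussian input and readout vectors, and is trained on a quadratic loss. The input and readout vectors may be frozen or trained. We assume that the inputs, the targets, and the numbers of epochs, trials and time steps do not depend on $N$. The optimizer is either gradient descent with a fixed rate $\eta$, or Adam with default momenta, rate $\eta/N$ and regularizing constant $\epsilon/N$, where $\epsilon>0$ is fixed.

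**Proposition 3.** *Under these assumptions, the rates of the trained network at the end of any fixed test trial form an insensitive rule.*

For $g\ge g_0$, the trained network can therefore end within $1/10$ of a $K$-stable fixed point only if $\|\Delta W\|>c_0g$, up to an event of vanishing probability. An Adam step has Frobenius norm $O(\eta)$, so Adam needs at least of order $g/\eta$ epochs.

## 5 Discussion

**Summary of results.** Correlation with the random connectivity makes a stable memory arbitrarily cheap in exactly two limits, $g\to1$ and $g\to\infty$. Higher rank gains at most a constant factor. In the second limit, insensitive learning rules cannot use the gain, and their cost grows linearly with $g$.

**Low-rank structure and fixed points.** Mean-field theories describe fixed points created by particular families of low-rank perturbations [4–6]. The closest norm calculation is in [4]. A rank-one term whose left vector is independent of $W_0$ needs norm $\sqrt{\lambda^2-g^2}$ to create an outlier $\lambda$, which gives $\sqrt{1-g^2}$ at $\lambda=1$. Theorem 1 optimizes over all perturbations and also covers $g>1$, where we know of no earlier lower bound.

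Equilibria of the unperturbed network have been studied with the Kac–Rice formula [8–11], and the calculations in [9, 10] indicate that they are unstable for $g>1$. Theorem 1 gives the distance to the nearest network that has a $K$-stable one. The role of $g|\phi'(x)|$ as the radius of the Jacobian's bulk spectrum is well known [5, 12]. Our argument needs a version that is uniform in $x$.

**Relation to random optimization.** We use Gordon's comparison [13] at a large-deviation level, in the spirit of Stojnic [14], together with the Wills functional [15]. The construction is a form of planting [16]. Theorem 2 uses the ensemble overlap gap method [17] and the Markov chain argument of Huang and Sellke [18], who treated stable local optima of spin glasses. Overlap gaps and the conjectured hardness of finding fixed points in asymmetric binary networks are reviewed in [19].

**Limitations.** We do not treat memories held in cycles, chaotic attractors or slow transients, or in fixed points whose amplification diverges with $N$. The construction stores a bit but does not train input and readout vectors to use it. The threshold $g_0$ is large, so Theorem 2 agrees with the slowdown seen in [1] without explaining it at the simulated values of $g$. Proposition 3 does not cover training whose length grows with $N$.

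## Broader Impact

This work is mathematical and introduces no data sets or deployed methods.

## References

[1] F. Schuessler, F. Mastrogiuseppe, A. Dubreuil, S. Ostojic, O. Barak. The interplay between randomness and structure during learning in RNNs. NeurIPS, 2020. arXiv:2006.11036.

[2] D. Sussillo, O. Barak. Opening the black box. *Neural Comput.* 25, 2013.

[3] H. Sompolinsky, A. Crisanti, H. J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.* 61, 1988.

[4] F. Schuessler, A. Dubreuil, F. Mastrogiuseppe, S. Ostojic, O. Barak. Dynamics of random recurrent networks with correlated low-rank structure. *Phys. Rev. Research* 2, 2020.

[5] F. Mastrogiuseppe, S. Ostojic. Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. *Neuron* 99, 2018.

[6] A. Rivkind, O. Barak. Local dynamics in trained recurrent neural networks. *Phys. Rev. Lett.* 118, 2017.

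[7] U. Haagerup, T. Kemp, R. Speicher. Resolvents of R-diagonal operators. *Trans. AMS* 362, 2010.

[8] G. Wainrib, J. Touboul. Topological and dynamical complexity of random neural networks. *Phys. Rev. Lett.* 110, 2013.

[9] J. Stubenrauch, C. Keup, A. C. Kurth, M. Helias, A. van Meegen. The distribution of unstable fixed points in chaotic neural networks. arXiv:2210.07877.

[10] Counting fixed points in partially symmetric randomly coupled dynamics: a replica approach. arXiv:2612.36818.

[11] On the number of equilibria of random recurrent neural networks. arXiv:2612.43803.

[12] Y. Ahmadian, F. Fumarola, K. D. Miller. Properties of networks with partially structured and partially random connectivity. *Phys. Rev. E* 91, 2015.

[13] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.

[14] M. Stojnic. Lifting/lowering Hopfield models ground state energies. Preprint, 2013.

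[15] R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.* 24, 1996.

[16] D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.

[17] D. Gamarnik. The overlap gap property: a topological barrier to optimizing over random structures. *PNAS* 118, 2021.

[18] B. Huang, M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.

[19] R. Zecchina, G. Perrupato. From spin glass theory to optimization in high dimensions and modern artificial neural networks. arXiv:2611.34713.

[20] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

[21] B. Collins, C. Male. The strong asymptotic freeness of Haar and deterministic matrices. *Ann. Sci. ENS* 47, 2014.

[22] U. Haagerup, F. Larsen. Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras. *J. Funct. Anal.* 176, 2000.

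---

# Supplementary information

Constants $c,C$ may change from line to line. The vectors $h,h'$ and the scalar $\zeta$ are standard Gaussian, independent of each other and of $G$. Sections S2–S4 prove Theorem 1(a), Section S5 proves Theorem 1(b), and Section S6 proves the results on learning.

## S1 Preliminaries

### S1.1 Known results

We use Gaussian concentration and the following facts.

**(F1)** A fixed $n\times n$ submatrix of $G$ has operator norm at most $2\sqrt{n/N}+t$, except with probability $e^{-Nt^2/2}$. In particular, $\|G\|_{\rm op}\le3$ w.h.p.

**(F2)** *Gordon's inequality* [13]. For a compact set of pairs $(v,\psi)$ with $|\psi|=1$, and any real $d$,

$$\mathbb P\Big(\min|v-G\psi|+\zeta/\sqrt N<d\Big)\le\mathbb P\Big(\min\big[\,|v-h|-\langle h',\psi\rangle\big]<d\Big).$$

This is the min–max comparison applied to $|v-G\psi|=\max_{|u|=1}\langle u,v-G\psi\rangle$.

**(F3)** *Urysohn's inequality.* A compact set has at most the volume of the ball with the same mean width.

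**(F4)** *Talagrand's inequality* [20]. A random matrix $H$ with density $\Lambda$ relative to the law of $G$ can be coupled with $G$ so that $\mathbb E\|G-H\|^2\le\frac2N\mathbb E[\Lambda(G)\log\Lambda(G)]$.

**(F5)** Let $D$ be diagonal and independent of $G$, with i.i.d. entries in $[0,1]$. For each $\nu>(\mathbb ED_{11}^2)^{1/2}$ there is a $C$ such that, for every fixed $n$, w.h.p. $\|(GD)^n\|_{\rm op}\le C\nu^n$. Indeed, by strong asymptotic freeness [21] this norm converges to $\|(\mathsf{cd})^n\|$, where $\mathsf c$ is circular and free from the limit $\mathsf d$ of $D$. The spectral radius of $\mathsf{cd}$ is $(\mathbb ED_{11}^2)^{1/2}$ [22].

### S1.2 Stability forces saturation

**Lemma S1.** *Fix $g$, $K$ and $M$. There is a sequence $\varepsilon_N\to0$ such that w.h.p. every $K$-stable fixed point of every $W_0+\Delta W$ with $\|\Delta W\|\le M$ satisfies $g^2|\phi'(x)|^2\le1+\varepsilon_N$.*

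*Proof.* Let $D$ be deterministic and diagonal, with entries in $[0,1]$. Put

$$m_{jk}=N^{-1}\operatorname{Tr}\big[(GD)^j(DG^T)^k\big].$$

In Wick's formula only the nested pairing contributes at leading order. Hence $\mathbb Em_{jk}=\mathbf 1_{j=k}\,(N^{-1}\operatorname{Tr}D^2)^k+O(1/N)$, uniformly in $D$.

On $\{\|G\|_{\rm op}\le3\}$, the function $m_{jk}$ is $O(N^{-1/2})$-Lipschitz in $G$ for the Frobenius norm. A Lipschitz extension has the same mean up to $o(1)$, and deviates from it by a fixed amount with probability at most $e^{-cN^2}$. On the same event, $m_{jk}$ is $O(1)$-Lipschitz in $D$ for the operator norm. A net of $e^{O(N)}$ diagonal matrices shows that w.h.p. $m_{jk}-\mathbb Em_{jk}=o(1)$ for all $D$ simultaneously.

For fixed $t$, the exponential series converges uniformly, and $\|e^{tWD}-e^{tW_0D}\|\le tMe^{t(3g+M)}$. Therefore, uniformly in $x$ and $\Delta W$,

$$\frac1N\|e^{tJ}\|^2=e^{-2t}\sum_{k\ge0}\frac{(\chi t)^{2k}}{k!^2}+o(1),\qquad \chi=g|\phi'(x)|.$$

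The main term increases with $\chi$, and tends to infinity with $t$ when $\chi>1$. Given $\varepsilon>0$, choose $t$ so that it exceeds $K+1$ at $\chi^2=1+\varepsilon$. This excludes $\chi^2\ge1+\varepsilon$ w.h.p. Now let $\varepsilon$ decrease slowly with $N$. ∎

## S2 Lower bound for $g<1$

Here and in Section S3, put $s(x)=g|\phi(x)|$ and $\psi(x)=\phi(x)/|\phi(x)|$. For $g>0$, inequality (1) reads

$$\|\Delta W\|\ge g\,\big|x/s(x)-G\psi(x)\big|.\tag{3}$$

For $g=0$, (1) gives $\|\Delta W\|\ge1$. So let $0<g<1$ and $\varepsilon=1-g$.

Write $x=\alpha\hat h+r$, with $\hat h=h/|h|$ and $r\perp h$. The functions $t\mapsto\phi(\alpha t)/\alpha$ are dominated by $|t|$ and extend continuously to $|\alpha|\in[0,\infty]$. The uniform law of large numbers thus gives $\langle h',\phi(\alpha\hat h)\rangle=o(1)|\alpha|$, uniformly in $\alpha$. Since $\phi$ is 1-Lipschitz and $|h|,|h'|\to1$, w.h.p. all $x$ satisfy

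$$|x-s(x)h|-g\langle h',\phi(x)\rangle\ge\sqrt{(\alpha-s(x))^2+|r|^2}-g|r|-o(1)|x|.$$

We claim that the first two terms on the right sum to at least $\varepsilon^{3/2}|x|/2$.

- If $|r|^2\ge\varepsilon|x|^2/2$, their sum is at least $\varepsilon|r|$, which suffices.
- Otherwise $|\alpha|\ge(1-\varepsilon/2)|x|$, while $s(x)\le(1-\varepsilon)|x|$. By Cauchy–Schwarz, their sum is at least $\sqrt{1-g^2}\,|\alpha-s(x)|\ge\varepsilon^{3/2}|x|/2$.

Divide by $s(x)\le g|x|$. Apply (F2) with $d=\varepsilon^{3/2}/(3g)$ on compact sets exhausting $\mathbb R^N\setminus\{0\}$, and restrict to the independent event $\zeta\le0$. With (3), this shows that w.h.p. every nonzero fixed point requires $\|\Delta W\|\ge(1-g)^{3/2}/3$. ∎

## S3 Lower bound for bounded $g>1$

Let $1<g\le g_1$, where $g_1$ is the universal threshold of Section S4. Constants here depend only on $g_1$. The rates of the $o(1)$ terms may depend on $g$ and $K$.

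We may assume $\|\Delta W\|\le1$. A fixed point then has $|x|\le(3g+1)|\phi(x)|\le4s(x)$. If it is $K$-stable, Lemma S1 gives

$$1-|\phi(x)|^2=\langle\phi'(x)\rangle\le1/g+o(1).$$

Thus $s(x)^2\ge g(g-1)-o(1)\ge g-1$ for large $N$. So $x$ lies in one of the compact sets

$$S_s=\big\{x:\ |s(x)-s|\le1/N,\ \ |x|\le5s,\ \ g^2|\phi'(x)|^2\le1+\varepsilon_N\big\},$$

where $s$ runs over a grid of $O(N)$ points in $[\sqrt{g-1},g]$. We will prove that, uniformly in $s$,

$$\mathbb P\Big(\min_{x\in S_s}|x/s(x)-G\psi(x)|<c's^6\Big)\le e^{-cs^8N+o(N)}.\tag{4}$$

A union bound and (3) then give $\|\Delta W\|\ge c'(g-1)^3$.

### S3.1 An exponential moment

For a nonempty compact set $V$, let $w(V)=\mathbb E\max_{v\in V}\langle h',v\rangle$.

**Lemma S2.** $\displaystyle\mathbb E\max_{v\in V}e^{N(\langle h',v\rangle-|v|^2/2)}\le C\sqrt N\,\big(1+w(V)/2\big)^{2N}$.

*Proof.* Let $B=\{|y|\le1\}$, so that $\operatorname{vol}B\le(2\pi e)^{N/2}$. Completing the square, the left side equals

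$$(2\pi)^{-N/2}\int e^{-N\operatorname{dist}(y,V)^2/2}dy=(2\pi)^{-N/2}\int_0^\infty Nt\,e^{-Nt^2/2}\operatorname{vol}(V+tB)\,dt .$$

By (F3), $\operatorname{vol}(V+tB)\le(k+t)^N\operatorname{vol}B$, where $k=w(V)/\mathbb E|h'|$. The function $t\mapsto\frac12-\frac{t^2}2+\log(k+t)$ is 1-strongly concave. Its maximum $\Phi(k)$ is attained at $t_*=\sqrt{1+k^2/4}-k/2\le1$. The expression above is therefore at most $C\sqrt Ne^{N\Phi(k)}$.

Now $\Phi(0)=0$ and $\Phi'(k)=1/(k+t_*)\le1/(1+k/2)$, so $\Phi(k)\le2\log(1+k/2)$. Finally, $(\mathbb E|h'|)^{-2N}$ is bounded. ∎

### S3.2 Stable states have small width

**Lemma S3.** *Let $T\subset S_s$ be compact and nonempty. Suppose that $|x/s-v|\le\varrho$ for some vector $v$ and all $x\in T$. Then, uniformly in $T$, $v$ and $\varrho$,*

$$w(\psi(T))\le\varrho+C_1s^2\varrho^2+o(1).$$

*Proof.* The claim is trivial for $\varrho=0$. It is also trivial for $\varrho\ge1$, because $|\psi|=1$. So let $0<\varrho<1$, which gives $|v|\le6$.

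Put $F(t)=g\phi(st)/s$. Then $|F'|\le g$ and $|F''(t)|\le2gs^2|t|$. On $S_s$ we have $|\psi(x)-F(x/s)|=o(1)$. For $r=x/s-v$,

$$\langle h',F(v+r)-F(v)\rangle\le\frac\varrho2+\frac1N\sum_i\max_{t\in\mathbb R}\Big[h_i'\big(F(v_i+t)-F(v_i)\big)-\frac{t^2}{2\varrho}\Big].$$

The first-order condition shows that a maximizer has $|t|\le g\varrho|h_i'|$. By Taylor's formula, the $i$-th maximum is thus at most

$$\tfrac12\varrho\,h_i'^2F'(v_i)^2+Cs^2\varrho^2|h_i'|^3\big(|v_i|+|h_i'|\big).$$

Taking expectations,

$$w(\psi(T))\le\tfrac12\varrho\big(1+|F'(v)|^2\big)+Cs^2\varrho^2+o(1).$$

Pick any $x\in T$. Since $|(F'^2)'(t)|\le Cs^2|t|$, we have $|F'(v)|^2\le|F'(x/s)|^2+Cs^2\varrho$. Moreover, $|F'(x/s)|^2=g^2|\phi'(x)|^2\le1+\varepsilon_N$. ∎

Set $\lambda=8C_1s^2$. Under the hypothesis of Lemma S3,

$$\big(1+\lambda w(\psi(T))/2\big)^2\le e^{o(1)}(1+\lambda\varrho/4)^4\le e^{\lambda\varrho+o(1)}.\tag{5}$$

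### S3.3 Stable states are not Gaussian

**Lemma S4.** *There are $\varrho_0=c_2s^2$ and $\alpha=c_3s^4$ with the following property. Except with probability $2e^{-cs^8N}$, there is a unit vector $e=e(h)$ such that every $x\in S_s$ with $|x/s-h|\le\varrho_0$ satisfies $\langle e,x/s-h\rangle\ge\alpha$.*

*Proof.* Put $P(t)=\phi'(st)^2-\phi(st)^2/s^2$. The definition of $S_s$ gives $\langle P(x/s)\rangle\le o(1)$ on $S_s$.

Let $f_k$ be the orthonormal Hermite coefficients of the odd function $\phi(st)/s$. Then

$$\mathbb EP(\zeta)=\sum_{k\ge1}(k-1)f_k^2\ge2f_3^2=\tfrac13s^4\big(\mathbb E\phi'''(s\zeta)\big)^2\ge2c_1s^4 .$$

For the last step, note that $\mathbb E\phi'''(s\zeta)$ is continuous in $s$. It equals $-2$ at $s=0$, and equals $\mathbb E[\zeta\phi''(s\zeta)]/s<0$ for $s>0$.

Since $|P(t)|\le1+t^2$, Bernstein's inequality gives $\langle P(h)\rangle\ge c_1s^4$ and $|h|\le2$, except with probability $2e^{-cs^8N}$. Also $|P''|\le C$ and $P'(0)=0$, so on this event $|P'(h)|\le C$. For $r=x/s-h$ with $|r|\le c_2s^2$ and $c_2$ small, Taylor's formula yields

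$$\langle P'(h),r\rangle\le o(1)-c_1s^4+C|r|^2\le-c_1s^4/2 .$$

Take $e=-P'(h)/|P'(h)|$. ∎

### S3.4 Proof of (4)

Let $d=c's^6$, and let $\mathcal E$ be the event in (4). Apply (F2) with threshold $d-\lambda$, and restrict to $\zeta\le-\lambda\sqrt N$. This gives

$$\mathbb P(\mathcal E)\,e^{-N\lambda^2/2-o(N)}\le\mathbb P\Big(\exists x\in S_s:\ \langle h',\psi(x)\rangle>\lambda-d+|x/s(x)-h|\Big).$$

For $\varrho\in\{1/N,2/N,\dots\}$, let $T_\varrho=\{x\in S_s:|x/s-h|\le\varrho\}$. On the event on the right, some $\varrho$ satisfies $\max_{T_\varrho}\langle h',\psi\rangle\ge\lambda-d+\varrho-o(1)$.

Condition on $h$, and use Markov's inequality and Lemma S2 with $V=\lambda\psi(T_\varrho)$. The factors $e^{-N\lambda^2/2}$ cancel, leaving

$$\mathbb P(\mathcal E)\le e^{N\lambda d+o(N)}\sum_\varrho\mathbb E\Big[\mathbf 1_{T_\varrho\ne\emptyset}\,\big(1+\lambda w(\psi(T_\varrho))/2\big)^{2N}e^{-N\lambda\varrho}\Big].$$

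We split the sum into three parts.

1. *Terms with $\varrho\ge\varrho_0$.* By (5), the exponent per neuron is at most $4\log(1+\lambda\varrho/4)-\lambda\varrho+o(1)$. The main term is concave in $\varrho$, vanishes at $0$, and is at most $-cs^8$ at $\varrho_0$. It is therefore at most $-cs^8\varrho/\varrho_0$, and these terms are dominated by a geometric series.

2. *Terms with $\varrho<\varrho_0$, on the exceptional event of Lemma S4.* By (5), the integrand is at most $e^{o(N)}$. The event has probability at most $2e^{-cs^8N}$.

3. *Terms with $\varrho<\varrho_0$, outside that event.* Every $x\in T_\varrho$ satisfies $|x/s-h-\alpha e|^2\le\varrho^2-\alpha^2$. So (5) applies with center $h+\alpha e$ and the smaller radius $\sqrt{\varrho^2-\alpha^2}\le\varrho-\alpha^2/(2\varrho_0)$. The exponent is at most $-\lambda\alpha^2/(2\varrho_0)+o(1)=-cs^8+o(1)$.

Each part is at most $e^{-cs^8N+o(N)}$. Since $\lambda d=8C_1c's^8$, a small enough $c'$ proves (4). ∎

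## S4 Lower bound for large $g$

Let $g\ge g_1$, a sufficiently large universal constant, and put $\kappa=\frac14\log g$.

### S4.1 Every sign pattern has weakly driven neurons

For $\sigma\in\{\pm1\}^N$, define the margins $m_i=\sigma_i(W_0\sigma)_i$. Let $p$ be the fraction of indices with $m_i\le8\kappa$. We claim that w.h.p. every $\sigma$ satisfies

$$200\,|(\kappa-m)_+|^2\ge\kappa^2(\kappa/g+p).\tag{6}$$

Put $\ell(t)=4(1-t)_+^2-\frac1{50}\mathbf 1_{t\le8}$. For fixed $\sigma$, the margins are independent $\mathcal N(0,g^2)$, and

$$2\,\mathbb Ee^{-\ell(m_1/\kappa)}-1=\sqrt{\frac2\pi}\,\frac\kappa g\int\big(e^{-\ell(t)}-\mathbf 1_{t>0}\big)e^{-\kappa^2t^2/2g^2}dt .$$

As $g\to\infty$, the integral tends to $e^{1/50}(7+\sqrt\pi/4)-8<-0.4$. The right side is thus at most $-0.3\kappa/g$. By Markov's inequality and a union bound over the $2^N$ patterns,

$$\mathbb P\big(\exists\sigma:\ \langle\ell(m/\kappa)\rangle\le0.2\kappa/g\big)\le e^{-0.1\kappa N/g}.$$

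This proves (6).

We also need a bound on principal submatrices. There are at most $(eg)^n$ index sets of size $n\ge N/g$, and smaller sets can be enlarged. By (F1), w.h.p. every index set $I$ satisfies

$$\|G_{II}\|_{\rm op}^2\le C\kappa\,(\#I/N+1/g).\tag{7}$$

### S4.2 The connectivity change must move them

Let $x$ be a $K$-stable fixed point, and assume $\|\Delta W\|\le1$. Lemma S1 gives $|\phi'(x)|^2\le2/g^2$. Put

$$\sigma=\operatorname{sign}x,\qquad e=\phi(x)-\sigma,\qquad v=x-W_0\sigma=\Delta W\phi(x)+W_0e,$$

with $\operatorname{sign}0=1$. Let $I$ be the set of indices with $m_i\le8\kappa$ or $|x_i|\le4\kappa$, and let $\bar p=\#I/N$. Write $v_I$ for $v$ with the entries outside $I$ set to zero.

Since $|e_i|\le\phi'(x_i)$, we have $|e|^2\le2/g^2$. Outside $I$, we have $|e_i|\le2/g^2$. Splitting $e$ accordingly and using (7),

$$|v_I|^2\le3\|\Delta W\|^2+C\kappa(\bar p+1/g).\tag{8}$$

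Now use $m_i=|x_i|-\sigma_iv_i$. An index in $I$ with $m_i>8\kappa$ has $|v_i|\ge4\kappa$, so

$$\bar p\le p+\frac{|v_I|^2}{16\kappa^2}.$$

An index with $|x_i|\le\kappa$ has $\phi'(x_i)^2\ge e^{-4\kappa}=1/g$, so such indices make up a fraction at most $2/g$. As $(\kappa-m)_+$ vanishes outside $I$,

$$|(\kappa-m)_+|^2\le4\kappa^2/g+2|v_I|^2 .$$

Combining these two bounds with (6) and (8) gives

$$\kappa^3/g+\kappa^2\bar p\le C\big(\|\Delta W\|^2+\kappa^2/g+\kappa\bar p\big).$$

For large $\kappa$, the last two terms are absorbed on the left. Hence $\|\Delta W\|^2\ge c\kappa^3/g$. Together with Sections S2 and S3, this proves Theorem 1(a). ∎

## S5 Construction of the memory

### S5.1 Planting a self-consistent state

**Lemma S5.** *Let $f:\mathbb R^N\to\{|v|=1\}$ be measurable. Let $\xi$ be standard Gaussian and $\tilde G$ an independent copy of $G$. Then $G$ can be coupled with*

$$G^*=\xi\otimes f(\xi)+\tilde G\,\big(I-f(\xi)\otimes f(\xi)\big)$$

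*so that $\mathbb E\|G-G^*\|^2\le C(\log N)/N$, with $C$ independent of $f$.*

*Proof.* Let $\varepsilon=N^{-1/2}$ and $\rho=\sqrt{1-\varepsilon^2}$. Replace the first term of $G^*$ by $(\rho\xi+\varepsilon\xi')\otimes f(\xi)$, with $\xi'$ an independent standard Gaussian. The mean-square change is at most $2/N$.

For a fixed unit vector $f$, the vector $Gf$ is standard Gaussian and independent of $G(I-f\otimes f)$. Write $\gamma_\varepsilon$ for the density of $\mathcal N(0,\varepsilon^2I)$. Relative to $G$, the modified matrix therefore has density

$$\Lambda(G)=\int\gamma_1(\xi)\frac{\gamma_\varepsilon(Gf(\xi)-\rho\xi)}{\gamma_1(Gf(\xi))}\,d\xi=\int\gamma_\varepsilon\big(\xi-\rho Gf(\xi)\big)\,d\xi .$$

The second equality is the symmetry of a $\rho$-correlated Gaussian pair.

Let $p_t$ be the joint density of two standard Gaussian vectors with entrywise correlation $t$. Averaging over $G$ gives

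$$\mathbb E\Lambda^2=\iint p_{\rho^2\langle f(\xi),f(\tilde\xi)\rangle}(\xi,\tilde\xi)\,d\xi\,d\tilde\xi\le\iint\Big(p_0+\int_{-\rho^2}^{\rho^2}|\partial_tp_t|\,dt\Big)d\xi\,d\tilde\xi .$$

The Fisher information of $p_t$ is $N(1+t^2)/(1-t^2)^2$, which is at most $2N^3$ for $|t|\le\rho^2$. By Cauchy–Schwarz, $\iint|\partial_tp_t|\le\sqrt2N^{3/2}$, so $\mathbb E\Lambda^2\le4N^{3/2}$. Jensen's inequality gives $\mathbb E\Lambda\log\Lambda\le\log(4N^{3/2})$, and (F4) completes the proof. ∎

### S5.2 Saturated memories

Let $g\ge1$ and $L=\log(10g)$. Apply Lemma S5 with $f(\xi)=\sigma=\operatorname{sign}\xi$, so that $|G\sigma-\xi|=o(1)$. Set

$$x_i=\sigma_i\max(g|\xi_i|,L).$$

Then $|x-g\xi|^2\to\mathbb E(L-g|\zeta|)_+^2\le L^3/g$. Also $|\phi(x)-\sigma|\le1/(50g^2)$ and $\|D\|_{\rm op}\le1/(25g^2)$. The change (2) thus satisfies

$$\|\Delta W\|\le\frac{\sqrt{L^3/g}+0.06/g+o(1)}{0.98}<4 .$$

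Consequently $\|WD\|_{\rm op}\le(3g+4)/(25g^2)<1/2$ and $\|e^{tJ}\|_{\rm op}\le e^{-t/2}$. This proves Theorem 1(b) for $g\ge1+\varepsilon_0$, for any fixed $\varepsilon_0>0$.

### S5.3 Memories of small amplitude

It remains to treat $0\le g<1+\varepsilon_0$, with $\varepsilon_0$ a small universal constant.

**Parameters.** Expectations here are over a variable $Z\sim\mathcal N(0,q)$, with $\phi$ and its derivatives evaluated at $Z$. We take $q>0$ small and such that

$$g^2\,\mathbb E\phi'^2<1.\tag{9}$$

Define

$$a=\mathbb E\phi',\qquad p=ga,\qquad s^2=g^2\mathbb E\phi^2,\qquad \theta=1-s^2/q,\qquad \alpha=\sqrt{\theta q}.$$

The Hermite expansion gives $qa^2\le\mathbb E\phi^2\le q\,\mathbb E\phi'^2$. Hence $p<1$ and $0<\theta\le1-p^2$.

**The state.** Apply Lemma S5 to $G^T$, with the map $v\mapsto v/|v|$. This gives

$$G=y\otimes y+PG_1+o(1)$$

in Frobenius norm. Here $y$ is uniform on the unit sphere, $P=I-y\otimes y$, and $G_1$ is a copy of $G$ independent of $y$.

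Given $y$, apply the lemma to $G_1$, with $x=\alpha y+s\xi$ and $f=\phi(x)/|\phi(x)|$. Since $\langle y,\xi\rangle=o(1)$,

$$G=y\otimes y+\xi\otimes f+PG_2Q+o(1),\qquad Q=I-f\otimes f,\tag{10}$$

where $G_2$ is a copy of $G$ independent of $(y,\xi)$.

**The norm.** The entries of $x$ are asymptotically $\mathcal N(0,q)$. So $g|\phi(x)|\to s$, and Gaussian integration by parts gives $\langle y,\phi(x)\rangle\to a\alpha$. By (10),

$$x-W_0\phi(x)=(1-p)\alpha y+o(1).$$

The change (2) therefore satisfies

$$\|\Delta W\|\le\frac{(1-p)\sqrt{1-p^2}}{a}+o(1).\tag{11}$$

For $g\le1$, every $q>0$ satisfies (9). As $q\to0$, the bound (11) tends to $(1-g)\sqrt{1-g^2}\le\sqrt2(1-g)^{3/2}$. A small fixed $q$ gives the claimed norm, including at $g=1$.

For $g>1$, we have $\mathbb E\phi'^2=1-2q+O(q^2)$. So (9) holds for $q>q_c$, where $q_c=(g-1)+O((g-1)^2)$. At $q=q_c$,

$$1-p^2=g^2\operatorname{Var}\phi'\le g^2\mathbb E\phi^4\le3g^2q_c^2 .$$

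Fixing $q$ slightly above $q_c$ makes (11) at most $C(g-1)^3$.

### S5.4 Stability of these memories

By (10) and (2), $WD=A+X+o(1)$, where

$$A=\Big[g\,y\otimes y+\frac{(x-p\alpha y)\otimes\phi(x)}{|\phi(x)|^2}\Big]D,\qquad X=gPG_2QD .$$

We bound the powers of $A$, of $X$, and then of their sum.

**The structured part.** Put $b=\mathbb E[Z\phi\phi']/\mathbb E\phi^2$ and $b'=b-q\,\mathbb E\phi'''/a$. Integration by parts gives

$$\langle y,Dy\rangle\to a+\alpha^2\mathbb E\phi''',\qquad\langle y,Dx\rangle\to\alpha(a+q\,\mathbb E\phi'''),$$

$$\frac{\langle\phi(x),Dy\rangle}{|\phi(x)|^2}\to\frac{\alpha b}q,\qquad\frac{\langle\phi(x),Dx\rangle}{|\phi(x)|^2}\to b .$$

The range of $A$ lies in the span of $y$ and $x$. Up to $o(1)$,

$$Ay=p(1-\theta b')\,y+\frac{\alpha b}{q}\,x,\qquad Ax=p\alpha(1-b')\,y+b\,x .$$

The eigenvalues $z$ of this $2\times2$ coefficient matrix solve

$$\big(z-p(1-\theta b')\big)(z-b)=p\,\theta\,b\,(1-b').\tag{12}$$

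Taylor expansion gives $b=1-2q+O(q^2)$ and $b'=1+O(q^2)$. For $q$ below a universal constant, we thus have $0<b<1$ and $|1-b'|<(1-b)/2$.

If $|z|\ge1$, the left side of (12) has modulus at least $(1-|1-\theta b'|)(1-b)\ge\theta(1-b)/2$. This exceeds the modulus of the right side. Both eigenvalues therefore lie in the open unit disc. So there are $C$ and $\nu<1$, depending on $g$ and $q$, with $\|A^n\|_{\rm op}\le C\nu^n+o(1)$ for every fixed $n$.

**The random part.** For bounded vectors $v,v'$ and bounded operators $B_i$, all independent of $G_2$, and any $k\ge0$,

$$\langle v,\,G_2B_1G_2\cdots B_kG_2\,v'\rangle\to0\quad\text{in probability}.\tag{13}$$

To see this, evaluate the product from the right, and orthonormalize the successive vectors to which $G_2$ is applied. Each new direction is determined by earlier outputs, so its image is a fresh standard Gaussian vector. The final vector is a combination of at most $k+1$ such images, with coefficients that are bounded w.h.p. Each image has overlap $O(N^{-1/2})$ with $v$.

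Write $QDP=D+A'$, where $A'$ is bounded, has rank at most two, and is independent of $G_2$. Expand

$$X^n=g^nPG_2\big[(D+A')G_2\big]^{n-1}QD .$$

By (13), every term with two or more factors $A'$ vanishes in operator norm. There are $n$ remaining terms. They are controlled by (F5) and (9), because $D$ is within $o(1)$ in operator norm of a diagonal matrix with i.i.d. entries. After increasing $C$ and $\nu<1$, we get $\|X^n\|_{\rm op}\le C\nu^n+o(1)$.

**The sum.** By (13), $AX^kA\to0$ for every $k\ge1$. Only the words $X^iA^jX^k$ survive in $(A+X)^n$, so

$$\|(WD)^n\|_{\rm op}\le C(n+1)^2\nu^n+o(1).$$

Fix $n$ for which this is below $1/2$. Then w.h.p. $\|(WD)^k\|_{\rm op}\le C2^{-k/n}$ for all $k$. Summing the exponential series gives $\|e^{tJ}\|_{\rm op}\le Ce^{-(1-2^{-1/n})t}$. Since $|\phi(x)|^2\to\mathbb E\phi^2>0$, Theorem 1(b) follows. ∎

## S6 The barrier to learning

### S6.1 An overlap gap

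For a small constant $\mu>0$, let $\Sigma(G)$ be the set of $\sigma\in\{\pm1\}^N$ that differ from $\operatorname{sign}(G\sigma)$ in at most $\mu N$ entries.

**Lemma S6.** *There are universal $\mu,c>0$ with the following property. Let $G,G'$ be jointly Gaussian with entrywise correlation $\rho\in[0,1]$. For large $N$, except with probability $e^{-cN}$, no pair in $\Sigma(G)\times\Sigma(G')$ has overlap $\langle\sigma,\sigma'\rangle\in[1/3,2/3]$. If $\rho\le1/2$, the same holds for the interval $[1/3,1]$.*

*Proof.* Fix an overlap $q$ in the stated range. For every pair with overlap $q$, the image pair $(\operatorname{sign}G\sigma,\operatorname{sign}G'\sigma')$ has the same law. Its coordinates are independent, and its mean overlap is $\frac2\pi\arcsin(\rho q)$. In both ranges, this is at most $q-1/10$.

Draw one sample from this common law. The expected number of pairs in $\Sigma(G)\times\Sigma(G')$ with overlap $q$ equals the expected number of pairs with overlap $q$ whose two members are each within $\mu N$ entries of the sample. There are at most $e^{2H(\mu)N}$ such pairs, where $H$ is the binary entropy. There are none unless the sample has overlap at least $q-4\mu$. By Hoeffding's inequality, the expected number is at most

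$$\exp\Big(N\big[2H(\mu)-\tfrac12(0.1-4\mu)^2\big]\Big).$$

Choose $\mu$ small, and sum over the at most $N+1$ values of $q$. ∎

### S6.2 Proof of Theorem 2

**Cheap memories lie near $\Sigma(G)$.** For a fixed $\sigma$, the margins $m_i=\sigma_i(G\sigma)_i$ are independent standard Gaussians. Let $m_-$ be the negative part of $m$. For $a,\lambda>0$, Markov's inequality gives

$$\mathbb P\big(\exists\sigma\notin\Sigma(G):|m_-|\le a\big)\le2^Ne^{N(\lambda a^2-\mu)}\big(\mathbb Ee^{\mathbf 1_{\zeta<0}-\lambda\zeta_-^2}\big)^N=e^{N(\lambda a^2-\mu)}\Big(1+\frac{e}{\sqrt{1+2\lambda}}\Big)^N .$$

Choose $\lambda$ large and then $a$ small, so that this is at most $e^{-\mu N/2}$. Set $c_0=a/2$ and $g_0=\max(60,12/a)$.

Let $x$ be a $K$-stable fixed point with $\|\Delta W\|\le c_0g$, and let $\sigma=\operatorname{sign}x$. By Lemma S1, w.h.p. $|\phi(x)-\sigma|\le|\phi'(x)|\le2/g\le1/30$. Hence

$$|m_-|\le|x/g-G\sigma|\le c_0+6/g\le a,$$

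and so $\sigma\in\Sigma(G)$. It remains to show that the event

$$\mathcal E=\{R(G,\omega)\text{ is within distance }2/15\text{ of }\Sigma(G)\}$$

has probability tending to zero.

**Following the rule along a path.** Suppose that $\mathbb P(\mathcal E)\ge p>0$ along a subsequence. Let $G^0,\dots,G^n$ be the stationary Gaussian Markov chain with one-step correlation $e^{-t_N}$, and use the same $\omega$ throughout. Take $n$ to be the power of two in $[1/t_N,2/t_N)$. Then $n=o(N)$, and the endpoints have correlation at most $1/e$.

Call a step *good* if $\mathcal E$ holds at both ends and $R$ changes by at most $1/30$. The two ends are conditionally i.i.d. given $\omega$ and a Gaussian midpoint. By Jensen's inequality and insensitivity, a step is good with probability at least $p^2-o(1)$.

By reversibility, the two halves of a path are also conditionally i.i.d. given $\omega$ and the middle matrix. Therefore

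$$\mathbb P(2k\text{ consecutive good steps})\ge\mathbb P(k\text{ consecutive good steps})^2 .$$

All $n$ steps are thus good with probability at least $(p^2/2)^n=e^{-o(N)}$.

On that event, choose $\sigma^j\in\Sigma(G^j)$ within $2/15$ of $R(G^j,\omega)$. The overlaps $\langle\sigma^0,\sigma^j\rangle$ start at $1$ and change by at most $3/10$ per step. Either one of them lies in $[1/3,2/3]$, or the last exceeds $2/3$. By Lemma S6, this has probability at most $ne^{-cN}$, a contradiction. ∎

### S6.3 Proof of Proposition 3

Multiply the input and readout vectors of [1] by $\sqrt N$. The rescaled vectors $m_i,w_i$ are standard Gaussian, and the outputs are $\langle w_i,\phi(x)\rangle$. Let $y=N\,\partial L/\partial x$ denote the backpropagated vectors. The gradient with respect to $W$ is a sum of boundedly many terms $y\otimes\phi(x)$.

Training and testing consist of a bounded number of operations of two kinds.

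1. Linear combinations, inner products, outer products $\otimes$, multiplication by $W$ or $W^T$, entrywise Lipschitz functions, and optimizer updates.
2. Entrywise products of $\phi'(x)$ with a previously computed vector $v$.

For Adam, the update of an entry of $W$ is $\eta/N$ times a bounded Lipschitz function of $N$ times its past gradients. The matrix update is therefore bounded and Lipschitz in Frobenius norm, uniformly in $N$. The same holds in the norm $|\cdot|$ for the updates of the rescaled vectors.

Measure the distance between two initializations by

$$d=\|G-G'\|_{\rm op}+\sum_i|m_i-m_i'|+\sum_i|w_i-w_i'| .$$

We claim that there is an event $\Omega$ of probability $1-o(1)$, invariant under permutations of the neurons, with the following property. On $\Omega$, all computed scalars, vectors and weight increments are $O(1)$, and are $(\log N)^{O(1)}$-Lipschitz with respect to $d$. Here vectors are measured in $|\cdot|$ and increments in $\|\cdot\|$.

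We argue by induction over the operations, starting from $\Omega=\{\|G\|_{\rm op}\le3,\ |m_i|\le2,\ |w_i|\le2\}$. Operations of the first kind preserve the claim. An operation of the second kind preserves it if $\max_j|v_j|\le(\log N)^{O(1)}$ on $\Omega$.

To obtain this bound, note that $\sqrt N\,d$ is at most a constant times the Euclidean distance between the underlying standard Gaussian variables. By the induction hypothesis, each coordinate $v_j$ is thus a $(\log N)^{O(1)}$-Lipschitz function of these variables on $\Omega$. Extend it to the whole space with the same constant. Permutation symmetry gives $\mathbb E[v_j^2\mathbf 1_\Omega]=O(1)$, so the extension has a bounded median. Gaussian concentration and a union bound give $\max_j|v_j|\le(\log N)^{O(1)}$ w.h.p. Adding this condition to $\Omega$ completes the induction.

Finally, take $t_N=N^{-1/2}$. W.h.p. both initializations lie in $\Omega$ and $d=O(N^{-1/4})$. Hence $|R(G,\omega)-R(G',\omega)|\to0$ in probability. ∎
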